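\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ws}{w^{\ast}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Prb}{\mathbf{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\textbf{Robust descent on ill-conditioned risks:\\ $\log\log$ many extra observations are necessary and sufficient}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a $\kappa$-strongly convex risk on $\RR^d$ from $n$ convex losses whose gradients have only a finite variance. Existing guarantees pay for the Lipschitz constant or the condition number $K$, either in the error or in the sample size they require. We show that this price is doubly logarithmic. A restarted robust gradient descent converges geometrically to the optimal sub-Gaussian excess risk $O((\sigma^2+s^2\log\delta^{-1})/(\kappa n))$, where $\sigma^2$ and $s^2$ bound the trace and the norm of the gradient covariance. With an iteration budget $T\ge K$, it needs only $n\gtrsim\log\delta^{-1}+\log\log T$. A proximal version attains the same rate with no smoothness, Lipschitz or diameter bound, once $n\gtrsim\log\delta^{-1}+\log\log d$. Conversely, no learner attains this rate from $o(\log\log\min\{d,K\})$ observations.
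\end{abstract}

\section{Introduction}\label{sec:intro}

A learner receives independent observations $z_1,\ldots,z_n$ and looks for a point of a convex set $\WW\subseteq\RR^d$ with small risk $R(w)=\E l(w;z)$. When gradients are heavy-tailed, their sample mean is an unreliable guide. Holland and Ikeda \cite{HI} replaced it by a coordinate-wise M-estimate inside gradient descent. Suppose that the losses are convex and $\lambda$-smooth, that $R$ is $\kappa$-strongly convex, that $\WW$ has diameter $\Delta$, and that each gradient coordinate has variance at most $V$. Write $K=\lambda/\kappa$, and let $D_0$ be the initial distance to the minimizer. With step size of order $1/\lambda$, their main result \cite[Theorem 5]{HI} bounds the excess risk after $T$ passes over the data, with probability $1-\delta$, by a multiple of
\begin{align}\label{eq:HI}
\lambda D_0^2e^{-cT/K}+K\cdot\frac{dV\big(\log(d/\delta)+d\log(\Delta\sqrt n)\big)+d\lambda^2}{\kappa n}.
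\end{align}

The form of this bound is attractive, because computation and data are separate resources: an ill-conditioned risk can be met with more passes over the same sample. Yet $K$ still appears in the statistical term. This paper determines how much data ill-conditioning really costs.

\paragraph{Review of related work}
Let $\sigma^2$ and $s^2$ bound the trace and the operator norm of the gradient covariance. In the setting above one may take $s^2=\sigma^2=dV$. The benchmark, inherited from mean estimation \cite{LM}, is an excess risk of order $r^2/\kappa$, where
\begin{align}\label{eq:r}
r^2=\frac{\sigma^2+s^2\log\delta^{-1}}{n}.
\end{align}
The extra factor $d$ in (\ref{eq:HI}) can be avoided by splitting the sample over iterations \cite{Prasad} or over independent runs \cite{HS,Holland20}. The proxBoost method of Davis et al.\ \cite{Davis} reduces the factor $K$ to a power of $\log K$, but its sample size is at least of order $\sqrt K\log\delta^{-1}$. Asi et al.\ \cite{Asi} develop a related method for Lipschitz problems.

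Refined analyses of clipped SGD \cite{Das,Liu} partly separate $\sigma$ from $\log\delta^{-1}$. The sharpest result we know is that of Zhang et al.\ \cite[Theorem 2.2]{Zhang}. For a $G$-Lipschitz risk plus a known strongly convex regularizer, they obtain
\begin{align}\label{eq:Zhang}
O\left(\frac{r^2}{\kappa}+\frac{G^2}{\kappa n}+\frac{G^2\log^2\delta^{-1}}{\kappa n^2}\right)
\end{align}
with unrestricted computation and known $G,\sigma,s$. This is of order $r^2/\kappa$ only when $G$ is not much larger than the noise. Their model differs from that of \cite{HI} and ours. Each observation supplies one subgradient, individual losses play no role, and moments below two are also covered.

When convex losses can be reused, the closest work is that of Foster et al.\ \cite{Foster}. On $\WW=\RR^d$ they make the expected gradient norm at most $\epsilon$ using $O(\sigma^2\epsilon^{-2}\log^3K)$ observations. This gives excess risk $O(\sigma^2\log^3(K)/(\kappa n))$ with constant probability. We know of no earlier lower bound showing that the excess risk must depend on $K$ at all in this model.

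\paragraph{Our contributions}
\begin{itemize}
\item We replace the statistical term of (\ref{eq:HI}) by $O(r^2/\kappa)$ and keep geometric convergence, provided $n\gtrsim\log\delta^{-1}+\log\log T$ (Theorem \ref{thm:smooth}). The terms in $G$ of (\ref{eq:Zhang}) and the factors in $K$ of \cite{Davis,Foster} do not appear.
\item We obtain the same rate with no bound on smoothness, Lipschitz constant, diameter or initial distance, provided $n\gtrsim\log\delta^{-1}+\log\log d$ (Theorem \ref{thm:nonsmooth}).
\item We prove that every learner needs $\Omega(\log\log\min\{d,K\})$ observations to reach this rate, even under all the assumptions that \cite{HI} make on the learning task (Theorem \ref{thm:lower}). This settles the sample complexity under a variance bound alone, up to constants (Corollary \ref{cor:sc}).
\end{itemize}

\paragraph{Content overview}
Section \ref{sec:method} motivates and defines the procedure. Section \ref{sec:theory} outlines the argument and states the results, and section \ref{sec:conclusion} lists what remains open. The proofs are in appendix \ref{sec:appendix}.

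\section{Restarted robust descent}\label{sec:method}

\subsection{Why restart?}

We begin with an informal calculation. Call the sum of the step sizes in a run its \emph{duration}. After duration $\tau$, a descent driven by gradients of accuracy $r$ is within about $\tau r$ of the ideal descent on $R$. Approaching the minimizer takes $\tau\approx1/\kappa$. If the displacement $r/\kappa$ points in a direction of curvature $\lambda$, it costs $Kr^2/\kappa$ in risk. This is the factor $K$ in (\ref{eq:HI}).

A second run of duration $\tau'$ on fresh data repairs the displacement, at a cost of $(\tau r)^2/\tau'$ in risk. It leaves a new displacement $\tau'r$. The cost stays below $r^2/\kappa$ as long as $\kappa\tau'\ge(\kappa\tau)^2$. So the normalized duration can almost be squared at every restart, and about $\log\log K$ restarts bring the duration down to $1/\lambda$, where the displacement is harmless.

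We use the power $3/2$ instead of $2$. The slack lets later restarts tolerate much larger errors, so they reach high confidence from very few observations. This is why $\log\delta^{-1}$ and $\log\log K$ will be added rather than multiplied.

\subsection{Outline of proposed procedure}\label{sec:outline}

Let $f$ be $R$ or an average of losses, and let $\pi_\WW$ be the projection onto $\WW$. A step of size $\alpha$ is
\[
\Phi_f(w)=\pi_\WW\big(w-\alpha f'(w)\big)
\qquad\text{or}\qquad
\Phi_f(w)=\argmin_{u\in\WW}\Big\{f(u)+\frac{\|u-w\|^2}{2\alpha}\Big\},
\]
in the smooth and the non-smooth case respectively. We write $\Phi_f^\tau(w)$ for the result of $N$ steps of size $\alpha=\tau/N$ from $w$. Here $N=\lceil\lambda\tau\rceil$ in the smooth case and $N=\lceil\kappa\tau\rceil$ in the non-smooth case.

A \emph{stage} with parameters $(k,b)$ receives a point $w$ and a duration $\tau$, and takes $4k$ blocks of $b$ fresh observations each. For a non-empty set $S$ of blocks, let $f_S$ be the average loss over those blocks and put $w_S=\Phi^\tau_{f_S}(w)$. The stage returns one of these points, by either of two rules.
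\begin{itemize}
\item \emph{Median rule.} Around each of the $4k$ points $w_{\{i\}}$, take the smallest closed ball containing more than $2k$ of them. Return the center of the smallest such ball.
\item \emph{Subset rule.} Among sets $I$ of $3k$ blocks, choose one minimizing $\max\{\|w_S-w_I\|:S\subseteq I,\ |S|\ge2k\}$. Return $w_I$.
\end{itemize}
Neither rule needs a scale estimate. For $\delta\in(0,1/2]$, put $L_\delta=\log_2(32/\delta)$, and for $j\ge0$ let
\begin{align}\label{eq:schedule}
h_j=2^{(3/2)^j},\qquad
k_j=1+\big\lceil(2/3)^jL_\delta\big\rceil,\qquad
b_j=\Big\lceil\frac{(2/3)^jn}{96k_j}\Big\rceil,\qquad
\tau_j=\frac{h_j^{-12}}{\kappa}.
\end{align}
We denote by $\textsc{stage}_j$ a stage with parameters $(k_j,b_j)$.

\begin{algorithm}[h]
\caption{Restarted robust descent}\label{algo}
\begin{algorithmic}
\State \textbf{inputs:} $w_0\in\WW$, $H\ge1$, an integer $J\ge0$ with $h_J\ge H$
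\State $w\gets w_0$, \quad $J_1\gets\min\{j\ge0:h_j\ge H\}$
\For{$j=J_1,J_1-1,\ldots,0$}
\State $w\gets\textsc{stage}_j(w,\min\{h_j,H\}/\kappa)$ \Comment{\textit{Reduce the distance.}}
\EndFor
\For{$j=0,1,\ldots,J$}
\State $w\gets\textsc{stage}_j(w,\tau_j)$ \Comment{\textit{Reduce the risk.}}
\EndFor
\State \textbf{return:} $\wh=\textsc{finish}(w,\tau_{J+1})$
\end{algorithmic}
\end{algorithm}

The routine $\textsc{finish}(y,\tau)$ uses the average loss $f$ of $m=\lfloor n/4\rfloor$ fresh observations. In the smooth case it returns $\pi_\WW(y-\tau f'(y))$. In the non-smooth case it returns a draw from the density on $\WW$ proportional to
\begin{align}\label{eq:gibbs}
\exp\left(-\beta\Big(f(u)+\frac{\|u-y\|^2}{2\tau}\Big)\right),\qquad\beta=\frac{\kappa mH}{\sigma^2}.
\end{align}

\section{Theoretical analysis}\label{sec:theory}

\paragraph{Notation}
The observations have law $\mu$. We write $\ws$ for the minimizer of $R$ on $\WW$, $R^\ast=R(\ws)$, $D_0=\|w_0-\ws\|$, and $[k]=\{1,\ldots,k\}$. Vector norms are Euclidean and matrix norms are operator norms. The letters $C,c$ stand for positive absolute constants that may change from line to line. Throughout, $\delta\in(0,1/2]$ and $r$ is given by (\ref{eq:r}).

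\subsection{Sketch of the general argument}\label{sec:sketch}

Descent steps on a convex loss are non-expansive. The gap between an empirical run and the ideal run is therefore controlled by the noise along the \emph{ideal} trajectory, which is not random; see \cite{HRS,Amir} for related arguments. No gradient estimate uniform in $w$ is needed. This leads to the following guarantee, under the conditions listed in section \ref{sec:results}.

\begin{lem}[Accuracy of one stage]\label{lem:stage}
Assume A1--A3, and either S or N. Fix $w\in\WW$, $\tau>0$ and an integer $q\ge2$. With probability at least $1-4q^{-k}$, the output $w^+$ of a stage using the subset rule satisfies
\[
\|w^+-\Phi_R^\tau(w)\|\le6q^2\tau\,\frac{\sigma+s\sqrt k}{\sqrt{kb}}.
\]
For the median rule, the same holds with $s$ replaced by $\sigma$.
\end{lem}

The median rule is that of \cite{NY,HS}. The subset rule applies the idea of resilience \cite{SCV} to the end points of runs. That most block means form a well-behaved set is known from mean estimation \cite{LM,DKP}. We need the free parameter $q$, and obtain it from an inequality of Talagrand \cite{Talagrand}.

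The stages are then chained by a telescoping argument like that of \cite[Theorem 3.1]{Davis}. Doubly exponential step-size schedules appear in the private localization methods of \cite{FKT}. Our analysis of the draw (\ref{eq:gibbs}) compares two Gibbs measures through a log-Sobolev inequality, as in \cite{RRT}.

For the lower bound we attach a direction to every set of at most $n$ possible observations. Its curvature grows doubly exponentially with the size of the set. An observation $z$ slightly confuses the direction of each set $\omega$ with that of $\omega\cup\{z\}$. These confusions are mutually consistent, so one linear combination of the directions is hidden from the whole sample, and a learner must correlate with it to have small risk. The use of nearly orthogonal vectors and a loss that is flat near zero follows Feldman's construction against ERM \cite{Feldman}. The hierarchy of sets is what makes our bound hold for every learner.

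\subsection{Conditions and results}\label{sec:results}

We always assume the following.
\begin{enumerate}
\item[A1.] $\WW$ is closed and convex. The loss is integrable at each $w\in\WW$, and there is a jointly measurable $l'$ with $l(u;z)\ge l(w;z)+\ip{l'(w;z)}{u-w}$ for all $u,w\in\WW$ and all $z$.
\item[A2.] $R$ is $\kappa$-strongly convex on $\WW$.
\item[A3.] At each $w\in\WW$, the covariance of $l'(w;z)$ has trace at most $\sigma^2$ and norm at most $s^2$, where $0<s\le\sigma$.
\end{enumerate}
We write $g(w)=R'(w)=\E l'(w;z)$. The smooth and non-smooth cases are as follows.
\begin{enumerate}
\item[S.] For all $z$, the map $l'(\cdot;z)$ is $\lambda$-Lipschitz on $\WW$. We put $K=\lambda/\kappa$.
\item[N.] The conditions on the loss in A1 hold on an open convex set containing $\WW$.
\end{enumerate}
Condition N is qualitative and introduces no constant. The set $\WW$ may be unbounded, and $\ws$ may lie on its boundary.

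\begin{lem}[Control of the two loops]\label{lem:loops}
Assume A1--A3, either S or N, and $n\ge96(L_\delta+J+1)$. The loops of Algorithm \ref{algo} use at most $n/2$ observations. With the subset rule, their final point $y$ satisfies
\[
\min_{u\in\WW}\Big\{R(u)+\frac{\|u-y\|^2}{2\tau_{J+1}}\Big\}-R^\ast\le C\kappa D_0^2e^{-H/2}+C\frac{r^2}{\kappa}
\]
with probability at least $1-\delta/2$. For the median rule, the same holds with $s$ replaced by $\sigma$.
\end{lem}

\paragraph{Under smooth losses}
Here one ordinary gradient step turns Lemma \ref{lem:loops} into a risk bound.

\begin{thm}[Excess risk bounds]\label{thm:smooth}
Assume A1--A3 and S, and let $T\ge K$ be an integer. Run Algorithm \ref{algo} with $H=T/K$ and the least $J$ such that $h_J\ge\max\{T,\delta^{-1}\}$. If
\[
n\ge C\big(\log\delta^{-1}+\log\log3T\big),
\]
then with the subset rule, with probability at least $1-\delta$,
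\[
R(\wh)-R^\ast\le C\kappa D_0^2e^{-T/(2K)}+C\,\frac{\sigma^2+s^2\log\delta^{-1}}{\kappa n}.
\]
For the median rule, the same holds with $s$ replaced by $\sigma$. The median rule evaluates at most $nT$ loss gradients, and the subset rule at most $C\delta^{-4}nT$.
\end{thm}

\begin{rmk}[Interpretation of bounds]
Under the assumptions behind (\ref{eq:HI}), and with the same $nT$ gradient evaluations, the median rule has statistical error $O(dV\log(\delta^{-1})/(\kappa n))$. For fixed $\delta$ this gains a factor of at least order $Kd$. The optimization term is dominated once $T\ge4K\log(e+\kappa D_0/r)$. For such a $T$, the sample size condition involves $K$ through $\log\log K$ and $D_0$ through a triple logarithm. The algorithm is not told $\sigma$, $s$ or $D_0$.
\end{rmk}

The procedure of \cite{HI} can be run without knowing $\kappa$. Ours can too, at a small cost.

\begin{cor}[Unknown curvature]\label{cor:kappa}
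Assume the conditions of Theorem \ref{thm:smooth} and $T\ge2K$. There is a procedure, told only $w_0,\lambda,T,\delta$, whose output satisfies with probability at least $1-\delta$
\[
R(\wh)-R^\ast\le C\kappa D_0^2e^{-T/(4K)}+C\,\frac{\sigma^2+s^2(\log\delta^{-1}+\log\log3T)}{\kappa n}.
\]
\end{cor}

\paragraph{Without smoothness}
With the randomized finish, the number of restarts depends only on $d$ and $\delta$.

\begin{thm}[A variance bound suffices]\label{thm:nonsmooth}
Assume A1--A3 and N. Let $w_0$ minimize over $\WW$ the average loss of $m$ observations used nowhere else; if there is no minimizer, take any point of $\WW$. Run Algorithm \ref{algo} with the subset rule, $H=d/\delta$, and the least $J$ such that $h_J\ge H$. If
\[
n\ge C\big(\log\delta^{-1}+\log\log3d\big),
\]
then with probability at least $1-\delta$,
\[
R(\wh)-R^\ast\le C\,\frac{\sigma^2+s^2\log\delta^{-1}}{\kappa n}.
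\]
\end{thm}

\paragraph{A limit for all learners}
The doubly logarithmic terms cannot be removed. Below, a learner is any possibly randomized map from $n$ observations to $\WW$. It knows the loss and all the parameters, and its computation is unlimited.

\begin{thm}[Lower bound]\label{thm:lower}
Let $n\ge1$ and $M\ge2$ be integers, and suppose that $\min\{d,K\}\ge M^{C4^n}$. Let $\WW$ be the ball of radius $2$ about the origin of $\RR^d$. There are a non-negative loss, $\kappa$-strongly convex and differentiable on $\RR^d$, and numbers $\lambda\le K\kappa$ and $V>0$, with the following property. For every learner there is a distribution such that
\begin{enumerate}
\item[(i)] every loss in its support is $\lambda$-smooth on $\WW$, and $g(\ws)=0$;
\item[(ii)] every coordinate of $l'(w;z)$ has variance at most $V$, at every $w\in\WW$;
\item[(iii)] $R(\wh)-R^\ast\ge M\,dV/\kappa$ with probability at least $1/3$.
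\end{enumerate}
\end{thm}

Thus when $n\le c\log\log\min\{d,K\}$, the excess risk exceeds even $\sigma^2/\kappa=dV/\kappa$ by a factor that grows with $\min\{d,K\}$. Together, the last two theorems determine the sample complexity under a variance bound.

\begin{cor}[Sample complexity]\label{cor:sc}
Let $0<\epsilon\le\sigma^2/\kappa$ and $\delta\le1/4$. Consider all problems in $\RR^d$ satisfying A1--A3 and N with $s=\sigma$. The least $n$ for which some learner has excess risk at most $\epsilon$ with probability $1-\delta$ on each of them is, up to absolute constants,
\[
\frac{\sigma^2\log\delta^{-1}}{\kappa\epsilon}+\log\log3d.
\]
\end{cor}

\section{Concluding remarks}\label{sec:conclusion}

When convex losses can be reused, ill-conditioning costs very little data. The cost is additive, doubly logarithmic and unavoidable. In particular, bounded gradient variance alone does not permit dimension-free learning.

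Our results are theoretical, and we have not optimized the constants, which are large. The subset rule takes time polynomial in $1/\delta$. We do not know whether its guarantee can be had in time polynomial in $\log\delta^{-1}$ at the same sample size. Theorem \ref{thm:nonsmooth} is a statement about sample size: it uses exact proximal steps, an exact log-concave draw, and the value of $\sigma$. We also do not know whether the term $s^2\log\log T$ in Corollary \ref{cor:kappa} is needed.

\appendix
\section{Technical appendix}\label{sec:appendix}

\subsection{Preliminaries}

We may assume that $\WW$ has non-empty interior. Otherwise we work in its affine hull and project the subgradients onto the corresponding subspace. This leaves the steps unchanged and increases none of $d,\sigma,s,\lambda$; the density (\ref{eq:gibbs}) is understood on that hull. We ignore the trivial case in which $\WW$ is a point. By A2,
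\begin{align}\label{eq:growth}
R(w)-R^\ast\ge\frac\kappa2\|w-\ws\|^2,\qquad w\in\WW.
\end{align}
We use four published facts.
\begin{enumerate}
\item[F1.] \cite[Theorem 3.1.1]{Talagrand} Let $X=(X_i)$ have finitely many i.i.d.\ components, let $A$ be a measurable set of such tuples, and let $q\ge2$ be an integer. Outside an event of probability at most $q^{-k}\Prb\{X\in A\}^{-q}$, there are $y^1,\ldots,y^q\in A$ such that $X_i\in\{y_i^1,\ldots,y_i^q\}$ for all but fewer than $k$ indices $i$.
\item[F2.] (Symmetrization and contraction, \cite[Chapter 11]{BLM}.) For independent, centered, square-integrable random vectors $Z_i$,
\[
\E\sup_{\|v\|\le1}\sum_i\big(\ip{Z_i}{v}_+-\E\ip{Z_i}{v}_+\big)\le2\Big(\sum_i\E\|Z_i\|^2\Big)^{1/2}.
\]
\item[F3.] \cite[Section 3]{BL} Let $\nu'$ have density $e^{-U}$ on an open convex set, where $U$ is $a$-strongly convex. If $\nu$ is a probability measure and $\varphi=\log(d\nu/d\nu')$ is locally Lipschitz, then $\KL(\nu\,\|\,\nu')\le(2a)^{-1}\int\|\nabla\varphi\|^2\,d\nu$.
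\item[F4.] \cite{Vershynin} An $a\times b$ matrix of independent standard Gaussians has norm at most $\sqrt a+\sqrt b+x$ with probability at least $1-2e^{-x^2/2}$. If $v,v'$ are independent $N(0,I_d/d)$ vectors and $0<x\le1$, then each of $|\|v\|^2-1|$ and $|\ip{v}{v'}|$ exceeds $x$ with probability at most $2e^{-cdx^2}$.
\end{enumerate}
The next lemma collects standard properties of the ideal run.

\begin{lem}[Ideal descent]\label{lem:ideal}
Let $p=\Phi_R^\tau(w)$. Then for all $u\in\WW$,
\[
R(p)\le R(u)+\frac{\|w-u\|^2}{2\tau},\qquad\|p-\ws\|\le e^{-\kappa\tau/4}\|w-\ws\|.
\]
\end{lem}
\begin{proof}
In case S, let $w^+=\pi_\WW(w-\alpha(g(w)+\xi))$, with $\alpha\le1/\lambda$ and $\xi\in\RR^d$. Smoothness and convexity give
\[
R(w^+)\le R(u)+\ip{g(w)}{w^+-u}+\frac{\|w^+-w\|^2}{2\alpha}.
\]
The projection inequality gives $2\alpha\ip{g(w)+\xi}{w^+-u}\le\|w-u\|^2-\|w^+-u\|^2-\|w^+-w\|^2$. Hence
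\begin{align}\label{eq:onestep}
R(w^+)-R(u)\le\frac{\|w-u\|^2-\|w^+-u\|^2}{2\alpha}-\ip{\xi}{w^+-u}.
\end{align}
In case N, (\ref{eq:onestep}) holds for $w^+=\Phi_R(w)$ with $\xi=0$, because the proximal objective is $\alpha^{-1}$-strongly convex.

Now take $\xi=0$. The choice $u=w$ shows that $R$ does not increase along the run, so summing (\ref{eq:onestep}) over the steps proves the first claim. The choice $u=\ws$ and (\ref{eq:growth}) give $(1+\alpha\kappa)\|w^+-\ws\|^2\le\|w-\ws\|^2$. In both cases $\alpha\kappa\le1$, so $1+\alpha\kappa\ge e^{\alpha\kappa/2}$, and the second claim follows.
\end{proof}

Let $\Xi$ be the closed convex set of $\xi\in L^2(\mu;\RR^d)$ such that $\E\xi=0$, $\E\|\xi\|^2\le\sigma^2$, and $\E\ip{\xi}{v}^2\le s^2$ for all unit $v$. The following lemma is needed only for kinks of the loss. For differentiable losses one can take $\xi=l'(p;\cdot)-g(p)$.

\begin{lem}[Choice of subgradients]\label{lem:select}
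Assume A1--A3 and N, and let $p$ minimize $R-\ip{a}{\cdot}$ over $\WW$. There is $\xi\in\Xi$ such that, for almost every $z$,
\[
l(u;z)\ge l(p;z)+\ip{a+\xi(z)}{u-p}\quad\text{for all }u\in\WW.
\]
\end{lem}
\begin{proof}
Subdifferentials are taken on the open set of condition N. Let $\mathcal C$ be the set of $\gamma\in L^2$ with $\gamma-\E\gamma\in\Xi$ and $\gamma(z)\in\partial l(p;z)$ almost surely. It is closed and convex. It is bounded, since $\E\gamma\in\partial R(p)$. So it is weakly compact, and $\mathcal M=\{\E\gamma:\gamma\in\mathcal C\}$ is compact and convex.

Fix $u\in\WW$ and put $p_j=p+(u-p)/j$. Then
\[
\ip{g(p_j)}{p_j-p}\ge R(p_j)-R(p)\ge\ip{a}{p_j-p},
\]
so $\ip{g(p_j)-a}{u-p}\ge0$. The functions $l'(p_j;\cdot)$ are bounded in $L^2$, by A3 and the local boundedness of $\partial R$. By Mazur's lemma, some convex combinations of ever later terms converge, in $L^2$ and almost surely, to a limit $\gamma$. For each $z$, the distance from $l'(p_j;z)$ to the closed convex set $\partial l(p;z)$ tends to zero, by upper semicontinuity of the subdifferential. Thus $\gamma\in\mathcal C$ and $\ip{\E\gamma-a}{u-p}\ge0$.

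We have shown that $\inf_{u\in\WW}\max_{x\in\mathcal M}\ip{x-a}{u-p}\ge0$. By the minimax theorem, a single $\gamma\in\mathcal C$ satisfies $\ip{\E\gamma-a}{u-p}\ge0$ for all $u\in\WW$. Take $\xi=\gamma-\E\gamma$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:stage}]
\emph{Deviation from the ideal run.} Each map $\Phi_{f_S}$ is non-expansive. This is classical for proximal maps. In case S, a mollification of $f_S$ has Hessian between $0$ and $\lambda I$ on any given compact subset of the interior of $\WW$, once the mollifier is narrow enough. Passing to the limit, $w\mapsto w-\alpha f_S'(w)$ is non-expansive on the interior, and by continuity on $\WW$. The projection is non-expansive too.

Let $p_0=w,p_1,\ldots,p_N=p$ be the ideal iterates. In case S, put $\xi_t=l'(p_{t-1};\cdot)-g(p_{t-1})\in\Xi$. In case N, the point $p_t$ minimizes $R-\ip{a}{\cdot}$ over $\WW$ for $a=(p_{t-1}-p_t)/\alpha$, and we let $\xi_t$ be given by Lemma \ref{lem:select}. Write $Z_{t,i}$ for the mean of $\xi_t$ over block $i$, and $Z_{t,S}=|S|^{-1}\sum_{i\in S}Z_{t,i}$. Almost surely,
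\[
\|\Phi_{f_S}(p_{t-1})-p_t\|\le\alpha\|Z_{t,S}\|.
\]
In case S this is immediate. In case N, averaging Lemma \ref{lem:select} over the observations in $S$ gives the optimality condition for $p_t=\Phi_{f_S}(p_{t-1}+\alpha Z_{t,S})$, and non-expansiveness applies. By induction on $t$,
\begin{align}\label{eq:dev}
\|w_S-p\|\le\frac\tau N\sum_{t=1}^N\|Z_{t,S}\|\quad\text{for every non-empty }S\subseteq[4k].
\end{align}

\emph{Subset rule.} For $I\subseteq[4k]$ define
\[
\Gamma(I)=\frac1N\sum_{t=1}^N\max_{S\subseteq I}\Big\|\sum_{i\in S}Z_{t,i}\Big\|
=\frac1N\sum_{t=1}^N\sup_{\|v\|\le1}\sum_{i\in I}\ip{Z_{t,i}}{v}_+.
\]
This is monotone and subadditive in $I$, and depends only on the vectors $X_i=(Z_{t,i})_{t\le N}$ with $i\in I$. Since $\E\ip{Z_{t,i}}{v}_+=\frac12\E|\ip{Z_{t,i}}{v}|\le s/(2\sqrt b)$, fact F2 gives
\[
\E\Gamma([4k])\le Q:=\frac{2ks+4\sqrt k\,\sigma}{\sqrt b}.
\]
Let $A$ be the set of tuples for which $\Gamma([4k])\le qQ$. By Markov's inequality, $\Prb\{X\in A\}^q\ge(1-1/q)^q\ge1/4$. By F1, with probability at least $1-4q^{-k}$, some set $I^\ast$ of $3k$ blocks splits into $q$ parts, on each of which $X$ agrees with a member of $A$. Each part has $\Gamma\le qQ$ by monotonicity, so $\Gamma(I^\ast)\le q^2Q$.

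By (\ref{eq:dev}), every $S\subseteq I^\ast$ with $|S|\ge2k$ then has $\|w_S-p\|\le\rho:=\tau q^2Q/(2k)$. The criterion of the subset rule is thus at most $2\rho$ at $I^\ast$, and hence at the selected set $I$. The set $S=I\cap I^\ast$ has at least $2k$ elements, so
\[
\|w_I-p\|\le\|w_I-w_S\|+\|w_S-p\|\le3\rho\le6q^2\tau\,\frac{\sigma+s\sqrt k}{\sqrt{kb}}.
\]

\emph{Median rule.} By (\ref{eq:dev}), $\E\|w_{\{i\}}-p\|\le\tau\sigma/\sqrt b$. Put $\rho=4\sqrt q\,\tau\sigma/\sqrt b$. The points $w_{\{i\}}$ are independent, so the probability that $2k$ or more of them are farther than $\rho$ from $p$ is at most $2^{4k}(4\sqrt q)^{-2k}=q^{-k}$. Otherwise, the selected ball has radius at most $2\rho$ and contains a point within $\rho$ of $p$. The error is then at most $3\rho\le6q^2\tau\sigma/\sqrt b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loops}]
Each level $j\le J$ is used at most twice. We have $k_j\le2+(2/3)^jL_\delta$ and $4k_jb_j\le(2/3)^jn/24+4k_j$. The number of observations used is therefore at most $n/4+16(J+1)+24L_\delta\le n/2$.

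Apply Lemma \ref{lem:stage} to each stage, conditionally on the earlier ones, with $q=\lceil h_j\rceil$ at level $j$. Since $k_j\ge1+L_\delta/\log_2h_j$, the stage fails with probability at most $4h_j^{-k_j}\le\delta/(8h_j)$. Also $h_j\ge2^{1+j/2}$, so $\sum_jh_j^{-1}\le2$. Hence all stages succeed with probability at least $1-\delta/2$. We have $q\le2h_j$, $k_j\le C\log\delta^{-1}$ and $k_jb_j\ge n/(96h_j)$. So on this event, every stage of level $j$ satisfies
\begin{align}\label{eq:level}
\|w^+-\Phi_R^\tau(w)\|\le Ch_j^{5/2}\tau r.
\end{align}

\emph{First loop.} By Lemma \ref{lem:ideal} and (\ref{eq:level}), the stage of level $j$ multiplies the distance to $\ws$ by at most $\exp(-\min\{h_j,H\}/4)$, and then adds at most $Ch_j^{7/2}r/\kappa$. The factor is $e^{-H/4}$ for $j=J_1$ and $e^{-h_j/4}$ for $j<J_1$. So the output $y_0$ of this loop satisfies
\begin{align}\label{eq:loop1}
\|y_0-\ws\|\le e^{-H/4}D_0+\frac{Cr}{\kappa}\Big(h_0^{7/2}+\sum_{j\ge1}h_j^{7/2}e^{-h_{j-1}/4}\Big)\le e^{-H/4}D_0+\frac{Cr}{\kappa}.
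\end{align}
The series converges because $h_j=h_{j-1}^{3/2}$.

\emph{Second loop.} Let $y_{j+1}$ be the output of level $j$, so that $y=y_{J+1}$. Put $p_0=\ws$ and $p_{j+1}=\Phi_R^{\tau_j}(y_j)$. Lemma \ref{lem:ideal} gives $R(p_{j+1})\le R(p_j)+\|y_j-p_j\|^2/(2\tau_j)$. Summing,
\[
R(p_{J+1})+\frac{\|y-p_{J+1}\|^2}{2\tau_{J+1}}-R^\ast\le2^{11}\kappa\|y_0-\ws\|^2+\sum_{j=0}^J\frac{\|y_{j+1}-p_{j+1}\|^2}{2\tau_{j+1}}.
\]
By (\ref{eq:schedule}), $\tau_j^2/\tau_{j+1}=h_j^{-24+18}/\kappa$. By (\ref{eq:level}), the $j$th summand is thus at most $Cr^2/(\kappa h_j)$, and the sum is at most $Cr^2/\kappa$. Inserting (\ref{eq:loop1}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We have $1\le H\le T\le h_J$ and $L_\delta+J+1\le C(\log\delta^{-1}+\log\log3T)$, so Lemma \ref{lem:loops} applies. Moreover
\[
\tau:=\tau_{J+1}\le\frac{1}{\kappa h_J}\le\min\Big\{\frac1\lambda,\frac\delta\kappa\Big\}.
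\]
Let $\xi=f'(y)-g(y)$ be the gradient error in \textsc{finish}. By Markov's inequality, $\|\xi\|^2\le2\sigma^2/(m\delta)$ with probability at least $1-\delta/2$. Use (\ref{eq:onestep}) with $\alpha=\tau$, together with $-\ip{\xi}{\wh-u}\le\tau\|\xi\|^2/2+\|\wh-u\|^2/(2\tau)$. For every $u\in\WW$ this gives
\[
R(\wh)\le R(u)+\frac{\|y-u\|^2}{2\tau}+\frac{\sigma^2}{\kappa m}.
\]
Minimize over $u$ and apply Lemma \ref{lem:loops}. The gradient counts are in section \ref{sec:computation}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kappa}]
For each integer $0\le i\le\log_2T$, run the procedure of Theorem \ref{thm:smooth} with the subset rule, confidence parameter $\delta/2$, and $2^{-i}\lambda$ in place of $\kappa$. Use the same half of the data for all runs. Call the outputs $x_i$, and put $e_i=R(x_i)-R^\ast$. Theorem \ref{thm:smooth} applies to $i^\ast=\lceil\log_2K\rceil$, since $\kappa/2<2^{-i^\ast}\lambda\le\kappa$.

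By integrating along the segment, $l(x_i;z)-l(x_j;z)$ has variance at most $s^2\|x_i-x_j\|^2$. Let $\widehat e_{ij}$ be its median-of-means estimate from the other half of the data, using $\lceil C(\log\delta^{-1}+\log\log3T)\rceil$ blocks. By the inequalities of Chebyshev and Hoeffding and a union bound over pairs, with probability at least $1-\delta/2$ we have, for all $i,j$,
\[
|\widehat e_{ij}-(e_i-e_j)|\le\eta\|x_i-x_j\|\le\frac{e_i+e_j}{2}+\frac{2\eta^2}{\kappa},
\qquad\eta^2=Cs^2\,\frac{\log\delta^{-1}+\log\log3T}{n}.
\]
The second inequality uses (\ref{eq:growth}). Return the $x_i$ that minimizes $\max_j\widehat e_{ij}$. For this index,
\[
\frac{e_i}{2}-\frac{3e_{i^\ast}}{2}-\frac{2\eta^2}{\kappa}\le\widehat e_{ii^\ast}\le\max_j\widehat e_{i^\ast j}\le\frac{3e_{i^\ast}}{2}+\frac{2\eta^2}{\kappa},
\]
so $e_i\le6e_{i^\ast}+8\eta^2/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonsmooth}]
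\emph{The initial point.} Let $f_0$ be the average loss that defines $w_0$, and put $\zeta^2=8d\sigma^2/(m\delta)$ and $a=2\zeta\sqrt d$. For each of the $2d$ signed coordinate vectors $v$, let $p_v$ minimize $R-a\ip{v}{\cdot}$ over $\WW$. Strong convexity gives $\|p_v-\ws\|\le a/\kappa$. By Lemma \ref{lem:select}, Markov's inequality and a union bound, with probability at least $1-\delta/4$,
\[
f_0(u)\ge f_0(p_v)+a\ip{v}{u-p_v}-\zeta\|u-p_v\|\quad\text{for all }v\text{ and all }u\in\WW.
\]
Given $u$, choose $v$ with $\ip{v}{u-\ws}\ge\|u-\ws\|/\sqrt d$. Then
\[
f_0(u)-f_0(p_v)\ge\zeta\|u-\ws\|-\frac{a^2+a\zeta}{\kappa}\ge\zeta\Big(\|u-\ws\|-\frac{6d\zeta}{\kappa}\Big).
\]
So the continuous function $f_0$ attains its minimum on $\WW$, and $D_0\le6d\zeta/\kappa$. Since $d^3/\delta\le H^3$,
\begin{align}\label{eq:init}
\kappa D_0^2e^{-H/2}\le288H^3e^{-H/2}\,\frac{\sigma^2}{\kappa m}\le C\frac{\sigma^2}{\kappa n}.
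\end{align}

\emph{The final draw.} Condition on $y$. Put $\tau=\tau_{J+1}$ and $F(u)=R(u)+\|u-y\|^2/(2\tau)$, with minimizer $p$ over $\WW$ and minimum $F^\ast$. Let $\nu$ have density proportional to $e^{-\beta F}$ on $\WW$. The substitution $u\mapsto(u+p)/2$ and convexity give
\[
\int_\WW e^{-\beta(F-F^\ast)}\ge2^{-d}\int_\WW e^{-\beta(F-F^\ast)/2}.
\]
In other words, $\int e^{\beta(F-F^\ast)/2}\,d\nu\le2^d$. So with $\nu$-probability at least $1-\delta/8$,
\begin{align}\label{eq:gibbsgood}
F-F^\ast\le\frac{2\big(d\log2+\log(8/\delta)\big)}{\beta}\le\frac{4H}{\beta}=\frac{4\sigma^2}{\kappa m}.
\end{align}

Let $\nu'$ be the random law (\ref{eq:gibbs}). Its potential is $(\beta/\tau)$-strongly convex. The function $\log(d\nu/d\nu')$ equals $\beta(f-R)$ up to a constant, so it is locally Lipschitz, with gradient $\beta(f'-g)$ almost everywhere. The measure $\nu$ does not depend on the observations in $f$. By F3, Tonelli's theorem and A3,
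\[
\E\KL(\nu\,\|\,\nu')\le\frac{\beta\tau}{2}\int\E\|f'(u)-g(u)\|^2\,d\nu(u)\le\frac{\beta\tau\sigma^2}{2m}=\frac{Hh_J^{-18}}{2}\le\frac{H^{-17}}{2}.
\]
By the inequalities of Pinsker and Jensen, the expected total variation distance between $\nu$ and $\nu'$ is at most $H^{-17/2}/2$. This is at most $\delta/8$, since $H\ge1/\delta\ge2$. So $\wh$ satisfies (\ref{eq:gibbsgood}) with probability at least $1-\delta/4$, and then $R(\wh)\le F^\ast+4\sigma^2/(\kappa m)$.

Finally, $L_\delta+J+1\le C(\log\delta^{-1}+\log\log3d)$, so Lemma \ref{lem:loops} applies conditionally on $w_0$. With (\ref{eq:init}), it gives $F^\ast-R^\ast\le Cr^2/\kappa$. The three failure probabilities add up to $\delta$, and at most $n/2+2m\le n$ observations are used.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Parameters.} Put $B=2400M$ and $\kappa=B/96=25M$. Define
\[
\lambda_0=B,\qquad\lambda_{j+1}=n\lambda_j^3,\qquad c_0=1,\qquad c_{j+1}=\lambda_jc_j,
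\]
and let $\Lambda=\lambda_n$, $\gamma=1/(6\Lambda)$ and $q=8/\gamma^2$, which is an integer. By induction, $\sqrt n\lambda_j=(\sqrt nB)^{3^j}$ and $c_j^2/\lambda_j=1/(Bn^j)$. In particular, $2^n\le\sqrt\Lambda$ and $c_j\le\sqrt\Lambda$ for $j\le n$. For a set $\omega$, write $\lambda_\omega=\lambda_{|\omega|}$ and $c_\omega=c_{|\omega|}$. Whenever $|S|\le n$,
\begin{align}\label{eq:sums}
\sum_{\omega\subseteq S}c_\omega\le\Lambda,\qquad
\sum_{\omega\subseteq S}\frac{c_\omega^2}{\lambda_\omega}\le\frac{(1+1/n)^n}{B}\le\frac3B.
\end{align}
Since $\log\Lambda\le C4^n\log M$, the hypothesis lets us assume that $\min\{d,K\}\ge\Lambda^{C_1}$, for an absolute constant $C_1$ as large as we wish.

\emph{The problem.} Let $\Omega$ be the family of subsets of $[d^2]$ with at most $n$ elements. Draw independent vectors $v_\omega\sim N(0,I_d/d)$ for $\omega\in\Omega$, and put $v_\omega=0$ when $|\omega|=n+1$. Write $\omega z$ for $\omega\cup\{z\}$. Given these vectors, an observation consists of a uniform label $z\in[d^2]$ together with the list
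\[
a_{\omega,z}=v_\omega-\lambda_\omega^{-1}v_{\omega z},\qquad\omega\in\Omega,\ z\notin\omega.
\]
We refer to an observation by its label. Let $\phi(t)=\frac12(|t|-2\gamma)_+^2$ and $\psi=\phi'$, so that $\psi$ is $1$-Lipschitz and $\psi(0)=0$. Let $y_\emptyset=1$, and $y_\omega=0$ for $\omega\ne\emptyset$. The loss is
\[
l(w;z)=\frac\kappa2\|w\|^2+\sum_{\omega\in\Omega:\,z\notin\omega}\lambda_\omega\,\phi\big(\ip{a_{\omega,z}}{w}-y_\omega\big).
\]
It is a fixed function of $w$ and the observation; only the distribution depends on the $v_\omega$. With $x_\omega=\ip{v_\omega}{w}-y_\omega$, the argument of $\phi$ equals $x_\omega-x_{\omega z}/\lambda_\omega$.

\emph{A good event.} Let $\mathcal G$ be the event that the following hold.
\begin{enumerate}
\item[(a)] $|\ip{v_\omega}{v_{\omega'}}-\mathbf 1\{\omega=\omega'\}|\le1/(4q)$ for all $\omega,\omega'\in\Omega$.
\item[(b)] All coordinates of all $v_\omega$ are at most $1/q$ in absolute value.
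\item[(c)] For every $A\subseteq\Omega$ with $|A|\le q$ and all vectors $u_\omega\in\RR^d$,
\[
\frac1{d^2}\sum_{z\notin\bigcup A}\Big(\sum_{\omega\in A}\ip{u_\omega}{v_{\omega z}}\Big)^2\le\frac9d\sum_{\omega\in A}\|u_\omega\|^2.
\]
\end{enumerate}
In (c), the sets $\omega z$ with $\omega\in A$ and $z\notin\bigcup A$ are distinct. After discarding the zero vectors and multiplying by $\sqrt d$, (c) says that a standard Gaussian matrix with at most $d^2$ rows and at most $qd\le d^2$ columns has norm at most $3d$. Since $|\Omega|\le d^{3n}$, fact F4 and union bounds give
\[
\Prb(\mathcal G^c)\le2d^{6n}e^{-cd/q^2}+2d^{3n+1}e^{-d/(2q^2)}+2d^{4nq}e^{-d^2/2}.
\]
This is at most $1/6$ when $d/\log d\ge Cnq^2$. As $n\le\Lambda$ and $q=288\Lambda^2$, a large enough $C_1$ ensures this, and also $d\ge484nq\Lambda^2$.

Until the last paragraph, fix vectors in $\mathcal G$. By (a) and Gershgorin's theorem,
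\begin{align}\label{eq:gram}
\text{a matrix whose columns are at most $4q$ distinct $v_\omega$ has squared norm at most $2$.}
\end{align}
For $w\in\WW$, let $A(w)=\{\emptyset\}\cup\{\omega\in\Omega:|\ip{v_\omega}{w}|>\gamma\}$. If $q$ sets had $|\ip{v_\omega}{w}|>\gamma$, then (\ref{eq:gram}) would give $8=q\gamma^2<2\|w\|^2\le8$. So $|A(w)|\le q$. The term $\omega$ of the loss and its gradient vanish at $w$ unless $\omega$ or $\omega z$ lies in $A(w)$.

\emph{Property (i).} Put $D_z(w)=l'(w;z)-\kappa w$. For a fixed $z$, the pairs $\{\omega,\omega z\}$ with $z\notin\omega$ are disjoint. So for $w,w'\in\WW$, at most $2q$ terms contribute to $D_z(w)-D_z(w')$. By (\ref{eq:gram}), the matrix of the corresponding $a_{\omega,z}$ has squared norm at most $4$. Therefore $D_z$ is $4\Lambda$-Lipschitz on $\WW$, and we may take $\lambda=\kappa+4\Lambda\le\Lambda\kappa\le K\kappa$.

At $w=v_\emptyset$, (a) gives $|x_\omega|\le\gamma$ for all $\omega$, so all the $\phi$ terms vanish. Thus
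\begin{align}\label{eq:ref}
R^\ast\le R(v_\emptyset)\le\kappa,\qquad\|D_z(w)\|\le4\Lambda\|w-v_\emptyset\|\le16\Lambda\quad(w\in\WW).
\end{align}
Since $R(w)\ge\kappa\|w\|^2/2$, the minimizer of $R$ over $\RR^d$ has norm at most $\sqrt2$. It lies in $\WW$, so $g(\ws)=0$.

\emph{Property (ii).} Fix $w\in\WW$ and a coordinate vector $e$, and let $A=A(w)$. By (\ref{eq:gram}),
\[
\sum_{\omega\in A}\psi(x_\omega)^2\le\sum_{\omega\in A}x_\omega^2\le(\sqrt8+1)^2\le16.
\]
The vector $D=\sum_{\omega\in A}\lambda_\omega\psi(x_\omega)v_\omega$ does not depend on $z$, and $\|D\|\le6\Lambda$. If $z\notin\bigcup A$, then only the terms $\omega\in A$ contribute to $D_z(w)$, and
\[
D_z(w)-D=-\sum_{\omega\in A}\psi(x_\omega)v_{\omega z}+\sum_{\omega\in A}\eta_{\omega,z}\,a_{\omega,z},
\qquad\eta_{\omega,z}=\lambda_\omega\big(\psi(x_\omega-x_{\omega z}/\lambda_\omega)-\psi(x_\omega)\big).
\]
Here $|\eta_{\omega,z}|\le|\ip{v_{\omega z}}{w}|$. Take inner products with $e$, and consider the mean square of each sum over these labels, each label having weight $d^{-2}$.
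\begin{itemize}
\item For the first sum it is at most $144/d$, by (c) with $u_\omega=\psi(x_\omega)e$.
\item For the second, (b) and the Cauchy--Schwarz inequality bound the square by $(4/q)\sum_{\omega\in A}\ip{v_{\omega z}}{w}^2$. Applying (c) to one $\omega$ at a time bounds its mean by $(4/q)\cdot q\cdot36/d=144/d$.
\end{itemize}
The remaining labels number at most $nq$. By (\ref{eq:ref}), they contribute at most $nq(22\Lambda)^2/d^2\le1/d$ to $\E\ip{D_z(w)-D}{e}^2$. In total this expectation is at most $((12+12)^2+1)/d$. So (ii) holds with $V=600/d$.

\emph{A half-space of bad points.} Let $w\in\WW$ and $\omega\in\Omega$. At least half of the labels $z$ lie outside $\omega\cup\bigcup A(w)$, and for those labels $|x_{\omega z}|\le\gamma$. Hence
\[
R(w)\ge\frac14\sum_{\omega\in\Omega}\lambda_\omega(|x_\omega|-3\gamma)_+^2.
\]
For $S\in\Omega$, define $\theta_S=\sum_{\omega\subseteq S}c_\omega v_\omega$. If $\ip{\theta_S}{w}\le0$, then $\sum_{\omega\subseteq S}c_\omega x_\omega\le-1$. By (\ref{eq:sums}) and the Cauchy--Schwarz inequality,
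\[
1\le\sum_{\omega\subseteq S}c_\omega|x_\omega|\le3\gamma\Lambda+\sqrt{3/B}\,\sqrt{4R(w)}=\frac12+\sqrt{12R(w)/B}.
\]
So $R(w)\ge B/48=2\kappa$. By (\ref{eq:ref}) and $\kappa^2=625M^2\ge MdV$,
\begin{align}\label{eq:bad}
w\in\WW,\ \ip{\theta_S}{w}\le0\quad\Longrightarrow\quad R(w)-R^\ast\ge\kappa\ge M\,dV/\kappa.
\end{align}

\emph{Property (iii).} Let the $v_\omega$ be random again, without conditioning on $\mathcal G$. Condition on the $n$ labels, which are independent of the $v_\omega$, and let $S$ be the set of labels drawn. The learner sees the vectors $a_{\omega,z}$ with $z\in S$ and $z\notin\omega$. These and $\theta_S$ are jointly Gaussian and centered.
\begin{itemize}
\item If $\omega\not\subseteq S$, then neither $v_\omega$ nor $v_{\omega z}$ occurs in $\theta_S$.
\item If $\omega\subseteq S$, then $\omega z\subseteq S$, and the cross-covariance of $a_{\omega,z}$ and $\theta_S$ is $(c_\omega-c_{\omega z}/\lambda_\omega)I_d/d=0$.
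\end{itemize}
So $\theta_S$ is independent of the data, and hence of $\wh$. By symmetry, $\ip{\theta_S}{\wh}\le0$ with probability at least $1/2$. This event and $\mathcal G$ hold together with probability at least $1/3$. By Fubini's theorem, there is a fixed choice of vectors in $\mathcal G$ for which $\ip{\theta_S}{\wh}\le0$ has probability at least $1/3$. For that choice, (\ref{eq:bad}) gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sc}]
The upper bound is Theorem \ref{thm:nonsmooth}, since $\sigma^2/(\kappa\epsilon)\ge1$.

The problems of Theorem \ref{thm:lower} satisfy A1--A3 and N with $s^2=\sigma^2=dV$. Rescaling the loss and its argument gives any prescribed $\kappa$ and $\sigma$, and preserves the ratio of the excess risk to $\sigma^2/\kappa$. Taking $M=2$, a successful learner must have $d<2^{C4^n}$, so $n\ge c\log\log3d$.

The other term comes from a standard two-point argument. On a line, let $l(w;z)=\kappa w^2/2-zw$. Let $z=0$ with probability $1-p$, and otherwise $z=a$ under one distribution and $z=-a$ under the other. Choose $p$ and $a$ so that $(1-p)^n=3\delta$ and $p(1-p)a^2=\sigma^2$. The minimizers are $\pm pa/\kappa$. On the all-zero sample, the learner has $\wh\ws\le0$ with probability at least $1/2$ for one of the two distributions. For that one, with probability at least $3\delta/2$,
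\[
R(\wh)-R^\ast\ge\frac{p^2a^2}{2\kappa}=\frac{\sigma^2}{2\kappa}\big((3\delta)^{-1/n}-1\big)\ge\frac{\sigma^2\log(1/(3\delta))}{2\kappa n}.
\]
Since $\delta\le1/4$, success requires $n\ge c\,\sigma^2\log(\delta^{-1})/(\kappa\epsilon)$.
\end{proof}

\subsection{Computational methods}\label{sec:computation}

In Theorem \ref{thm:smooth}, every stage has duration at most $H/\kappa=T/\lambda$, so every run has at most $T$ steps. Each observation is used in at most one stage, or in \textsc{finish}.

Under the median rule an observation takes part in one run, so at most $nT$ loss gradients are evaluated in total. The runs of a stage can be carried out in parallel, and pairwise distances are computed once per stage.

Under the subset rule an observation takes part in at most $2^{4k_0}$ runs. Since $k_0\le L_\delta+2$, this is at most $C\delta^{-4}$, which gives the count $C\delta^{-4}nT$.

\end{document}
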